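# Clip Length Determines the Sample Complexity of Behavioral Cloning from Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral cloning from observation (BCO) labels action-free demonstrations with an inverse dynamics model learned from the robot's own experience. Concurrent training is meant to make this efficient, since a better policy collects better data for the inverse model. We determine what this process costs when the policy and the inverse model belong to known classes. Suppose that episodes have $T$ steps and demonstrations are seen as clips of $k$ steps. Up to polynomial factors, the worst-case number of episodes is $\exp(\Theta(T/k))$. If the clips carry time stamps, it is $\exp(\Theta(\sqrt{T/k}))$. One concurrent training algorithm attains both rates, without action labels or a good initial policy. The lower bounds hold for every algorithm and any number of clips, even when the dynamics are deterministic and every transition determines its action. Below these thresholds, clips and interaction together improve on cloning a deterministic expert from labeled data by at most a constant factor in the worst case.

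## 1 Introduction

Imitation learning lets a robot avoid much of the exploration that reinforcement learning requires. When demonstrations include actions, behavioral cloning (BC) needs a number of them proportional to the log-size of the policy class, whatever the dynamics are [1]. Most recorded behavior, however, is video without actions.

BCO [2] supplies the missing actions with an inverse dynamics model. This model has to be accurate on the expert's transitions, which the robot may not yet be able to reach. Robertson and Walter [3] proposed BCO\*, which starts from a few labeled demonstrations and trains the policy and the inverse model concurrently. They argued that if both are learnable and the expert is noisy, then a polynomial amount of interaction makes the unlabeled data as useful as labeled data.

These methods read demonstrations through short windows. BCO and BCO\* use pairs of consecutive states, and the usual formal model of semi-supervised imitation treats the pairs as independent samples [4]. We ask whether a learnable policy and a learnable inverse model are enough for self-improvement from such data.

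In the first part of this paper, we give a concurrent training algorithm that converges in every Markov decision process (MDP) satisfying these two assumptions. Its cost is exponential in the number $T/k$ of clips per episode, or in the square root of that number if the clips have time stamps. In the second part, we show that no algorithm has a better exponent, up to a constant factor. We also determine, up to a logarithm, how the exponent falls as the expert and the dynamics become less noisy.

## 2 Related Work

Inverse dynamics labeling is used in BCO [2, 3] and in video pretraining [5]. Morin et al. [4] bound the error of the resulting policy by the error of the inverse model on the expert's distribution. Our question is what it costs to reach that distribution. Yang et al. [6] show that, under injective dynamics, matching transitions is equivalent to matching state-action pairs. Our lower bound shows that this equivalence of objectives does not extend to sample complexity.

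Existing polynomial guarantees need additional structure. FAIL [7] assumes a discriminator class with small inherent Bellman error, and its model-based variant and MobILE [8] assume a learnable forward model. Song et al. [9] give evidence of hardness for state distributions that no policy generates. In our lower bound, the data come from an expert in the policy class.

We borrow several techniques. Our certification step is the Rejectron algorithm of Goldwasser et al. [10], applied to probability vectors. Goel et al. [11] use a sequential version of it to stop a deployed policy at its first doubtful step, whereas we stop reading a demonstration. Passing from a log-loss bound to a coverage bound is the theme of Chen et al. [12]. Hiding information in a very large state space follows [7, 13], and geometric error amplification is familiar from offline reinforcement learning [14]. The new ingredients are a bound on the bias that abstention introduces in each clip and a construction that shows this bias is unavoidable.

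## 3 Preliminaries

### 3.1 Notation

The MDP has a finite state space, $A\ge2$ actions, an unknown initial distribution, and an unknown kernel $P(s'\mid s,a)$. None of our upper bounds depends on the number of states. An episode visits $s_0,\dots,s_T$, and its transitions are $z_t=(s_{t-1},s_t)$. We write $P^\pi$ for the law of the states under a policy $\pi$, and $P^*$ for their law under the expert $\pi^*(a\mid s)$. Logarithms are natural.

The cost of an episode is an unobserved function of its states, with values in $[0,1]$. The expected cost $J$ therefore satisfies $J(\pi)-J(\pi^*)\le \mathrm{TV}(P^\pi,P^*)$.

Let $T=Bk$, and divide an episode into $B$ *blocks* of $k$ transitions. A *clip* consists of the states $s_{(b-1)k},\dots,s_{bk}$ of a uniformly random block $b$ of a fresh expert episode. It is *time-stamped* if $b$ is also revealed. A method that draws minibatches of transitions from an unlimited pool of demonstrations has $k=1$.

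A learner receives $n$ clips and $m$ complete demonstrations with actions. It may run $N$ episodes adaptively, each from the initial distribution. It may return any policy, including a history-dependent one.

The *inverse dynamics model* is
$$M^*(a\mid s,s')=\frac{P(s'\mid s,a)}{\sum_{a'}P(s'\mid s,a')},$$
defined on the transitions that can occur in an episode. For $z=(s,s')$, write $\langle\pi,M\rangle(z)=\sum_a\pi(a\mid s)M(a\mid z)$. Then
$$P^\pi(s'\mid s)=\langle\pi,M^*\rangle(z)\sum_aP(s'\mid s,a).\tag{1}$$

### 3.2 The Selection Problem

The analysis in [3] counts a fraction of the robot's transitions as samples from the expert's distribution. But these samples come only from the part of that distribution that the robot already reaches. Labels elsewhere are unreliable, and discarding them leaves data that are missing not at random [15].

For example, suppose that the expert has two actions and takes its preferred one with probability $3/4$. Consider two groups of states that look alike, with masses $1/3$ and $2/3$. In the first group, both actions can be read from the next state. In the second, the preferred action leads to a state that the robot cannot interpret. Each action then has readable mass $1/4$. The second group has erased the evidence about the first, even if the robot understands the first perfectly.

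## 4 Theoretical Analysis

### 4.1 Assumptions

#### 4.1.1 Learnability

We use the finite-class form of the learnability assumption in [3].

**Assumption 4.1.** The learner knows a finite class $\Pi$ of policies containing $\pi^*$ and a finite class $\mathcal M$ of inverse models containing $M^*$.

#### 4.1.2 Ambiguity

The following quantity measures noise in the expert and in the dynamics together.

**Definition 4.2.** A problem has *ambiguity at most* $\alpha$ if, at every state $s$ reachable before time $T$,
$$\mathbb E_{s'\sim P^*(\cdot\mid s)}\big[1-\langle\pi^*,M^*\rangle(s,s')\big]\le\alpha.$$

The learner is given a valid $\alpha$. This is no restriction, since $\alpha=1$ is always valid. Our exponent is
$$\Lambda=\min\{B,\ (1+\alpha T)\log(3AT)\}.$$
The proofs use two related constants. If $\Lambda=B$, set $\lambda=\beta=1$. Otherwise, set $\lambda=1/\log(3AT)$ and $\beta=\min\{1,ek(\alpha+1/T)\}$. In both cases,
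$$\beta B/\lambda\le e\Lambda .\tag{2}$$

### 4.2 Coverage Bound

Fix a set $Z$ of *certified* transitions. We cut each clip just before its first transition outside $Z$, and call the remaining transitions *retained*. A clip is cut at most once, which limits the bias that it can contribute.

Let $\mu$ be a policy that depends on the state and the block and gives every action positive probability. Along an expert episode, define
$$\ell_t=\log\frac{P^*(s_t\mid s_{t-1})}{P^\mu(s_t\mid s_{t-1})},\qquad \tau=\min\{t:z_t\notin Z\},\qquad q_b=P^*(\tau\le bk),$$
where $\min\emptyset=\infty$. Let $I_t$ indicate that all transitions before $z_t$ *in its own block* lie in $Z$. The excess log loss of $\mu$ on the retained parts of the first $b$ blocks is
$$G_b=\mathbb E\sum_{t\le bk}I_t\,\mathbf 1\{z_t\in Z\}\,\ell_t .$$

**Theorem 4.3.** Suppose that $G_b\le\rho$ for some $\rho\ge0$, and put $\Psi_b=\rho+q_b+\beta\sum_{j<b}q_j$. For every $L>0$,
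$$P^*\Big(\tau\le bk,\ \sum_{t<\tau}\ell_t>\frac{L+1}{\lambda}\Big)\le\frac{\Psi_b}{L}.\tag{3}$$
If $b=B$, then also
$$\mathrm{TV}(P^\mu,P^*)\le q_B+\sqrt{2\Psi_B}/\lambda.\tag{4}$$

*Proof.* Write $\mathbb E_t$ for expectation under the expert given $s_0,\dots,s_{t-1}$. Define
$$p_t=\mathbb E_t\mathbf 1\{z_t\notin Z\},\qquad c_t=\Big(\mathbb E_t\big[\mathbf 1\{z_t\in Z\}(e^{-\lambda\ell_t}-1)\big]\Big)_+ .$$
Since $\mathbb E_te^{-\lambda\ell_t}\le(\mathbb E_te^{-\ell_t})^\lambda\le1$, we have $c_t\le p_t$.

If $\beta<1$, we also have $c_t\le\beta/k$. To see this, let $X=\langle\pi^*,M^*\rangle(z_t)\in(0,1]$. Equation (1) gives $e^{-\ell_t}\le1/X$ and $\mathbb E_t[1/X]\le A$. Also, $X^{-\lambda}-1\le(1-X)^{1-\lambda}X^{-\lambda}$. By Hölder's inequality,
$$c_t\le\alpha^{1-\lambda}A^\lambda\le(\alpha+1/T)(AT)^\lambda\le\beta/k .$$

Now set
$$w_t=\lambda\mathbf 1\{z_t\in Z\}\ell_t+c_t,\qquad W=\sum_{t\le\min(\tau,bk)}w_t .$$
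We have $\mathbb E_te^{-w_t}\le e^{-c_t}(1+c_t)\le1$. Hence $\mathbb Ee^{-W}\le1$, and $\mathbb E_tw_t\ge0$ by Jensen's inequality. Since $\mathbf 1\{\tau\ge t\}\le I_t$,
$$\mathbb EW\le\sum_{t\le bk}\mathbb E[I_t\,\mathbb E_tw_t]=\lambda G_b+\sum_{t\le bk}\mathbb E[I_tc_t].$$

Condition on the history at the start of block $j$. The expected sum of $I_tp_t$ over the block is the conditional probability that the block is cut. Histories with $\tau>(j-1)k$ therefore contribute at most $q_j-q_{j-1}$ to the last sum. The other histories have probability $q_{j-1}$. On each of them the conditional contribution is at most $1$, and at most $k\cdot\beta/k$ if $\beta<1$. Summing over blocks gives $\mathbb EW\le\Psi_b$.

Let $\psi(x)=x+e^{-x}-1$, so that $\mathbb E\psi(W)\le\Psi_b$. The event in (3) implies $W>L+1$, and $\psi(x)\ge(x-1)_+$. Markov's inequality proves (3).

For (4), note that $\sum_{t\le T}\ell_t\le W/\lambda$ when $\tau=\infty$. Thus
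$$\mathrm{TV}(P^\mu,P^*)=\mathbb E\big(1-e^{-\sum_t\ell_t}\big)_+\le q_B+\mathbb E\big(1-e^{-W/\lambda}\big)_+ .$$
For $x\ge0$, we have $1-e^{-x/\lambda}\le(1-e^{-x})/\lambda$ and $(1-e^{-x})^2\le2\psi(x)$. The Cauchy–Schwarz inequality completes the proof. ∎

Inequality (3) says that a policy fitted to the cut clips covers many expert episodes up to their first uncertified transition. That is where the inverse model needs new data.

### 4.3 Certified BCO

The algorithm alternates between fitting the policy and enlarging $Z$. Write $\bar\pi=(1-\zeta)\pi+\zeta/A$ for a smoothed policy. The numerical parameters are specified in the appendix.

**Algorithm 1 (Certified BCO).** Start with $Z=\emptyset$ and repeat the following for $R$ rounds.

1. **Fit the policy.** Draw $n_1$ clips and cut them. Choose $\pi\in\Pi$ to maximize the sum of $\log\langle\bar\pi,\hat M\rangle(z)$ over retained transitions, and let $\mu=\bar\pi$. With time stamps, do this separately for each block.
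2. **Fit the inverse model.** Run $N_1$ episodes. In each, draw $t$ uniformly from $\{1,\dots,T\}$, follow $\mu$ for $t-1$ steps, take a uniform action $a$, and record $(z_t,a)$. Let $M_0\in\mathcal M$ maximize the log-likelihood of the recorded actions. Let $V$ contain the models whose log-likelihood is within $y$ of the maximum.
3. **Find doubtful transitions.** Take one uniform transition from each of $n_2$ fresh clips. Put $E_M=\{z:\|M(\cdot\mid z)-M_0(\cdot\mid z)\|_1>\kappa\}$ and $Y=\emptyset$. While some $M\in V$ has more than $\gamma n_2$ of these transitions in $E_M\setminus Y$, replace $Y$ by $Y\cup E_M$.
4. **Certify the rest.** For every $z\notin Y\cup Z$, set $\hat M(\cdot\mid z)=M_0(\cdot\mid z)$ and add $z$ to $Z$.

Return the last policy $\mu$.

When $\hat M$ is deterministic, Step 1 is ordinary BC on the retained pseudo-labels.

#### 4.3.1 Convergence to the Expert

**Theorem 4.4.** There are an absolute constant $C$ and a fixed polynomial $Q$ in $T$, $A$, $1/\epsilon$ and $\log(|\Pi||\mathcal M|/\delta)$ with the following property. Let $\epsilon,\delta\in(0,1)$. Under Assumption 4.1, Algorithm 1 returns $\mu$ with $\mathrm{TV}(P^\mu,P^*)\le\epsilon$ with probability at least $1-\delta$. It uses no labeled demonstrations, and:

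- without time stamps, $n\le Q$ and $N\le Qe^{11\Lambda}$;
- with time stamps, for any chosen $x>0$, $n\le Qe^{C\Lambda/x}$ and $N\le Qe^{x+C\Lambda/x}$.

Taking $x=\sqrt\Lambda$ gives $Qe^{O(\sqrt\Lambda)}$ clips and episodes. Time stamps help because they prevent doubtful transitions late in an episode from biasing the policy used earlier. The proof is in the appendix.

### 4.4 Clips vs. Labels

For a deterministic expert, any policy in $\Pi$ that agrees with $m$ labeled demonstrations has expected excess cost at most $(1+\log|\Pi|)/m$, by the usual union bound. The next theorem shows that clips do not improve this rate until the number of episodes is very large.

**Theorem 4.5.** There is an absolute constant $c>0$ with the following property. Fix $\eta\in(0,1/4]$, $\alpha\in(0,1]$, and one of the following kinds of problem.

- **(a) Noisy expert.** There are two actions. The dynamics are deterministic, and each transition determines its action. The expert is a deterministic policy whose action is flipped with probability $\eta$. Put $\Lambda_0=\eta B$.
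- **(b) Noisy actuator.** The expert is deterministic. The dynamics are as in (a), except that each commanded action is first flipped with probability $\eta$. Put $\Lambda_0=\eta B$.
- **(c) Low ambiguity.** There are three actions, and the ambiguity is at most $\alpha$. Put $\Lambda_0=\min\{B,\alpha T\}$.

Let $n,N\ge2$, $m\ge0$ and $d\ge28\log N$. Suppose that
$$\begin{aligned}\log N&\le c\Lambda_0&&\text{without time stamps,}\\ \log N\cdot\log\min\{n,N\}&\le c\Lambda_0&&\text{with time stamps.}\end{aligned}\tag{5}$$
Then there are classes with $|\Pi|,|\mathcal M|\le2^d$ such that every learner has
$$\mathbb EJ(\hat\pi)-J(\pi^*)\ge\frac1{1100}\min\{1,d/m\}$$
on some problem of the chosen kind that satisfies Assumption 4.1. Here $d/0=\infty$.

The proof, given in the appendix, chains the example of Section 3.2. Expert episodes that pass one combination lock erase the evidence about a second lock, which is at least twice as common, and so on. The first lock is hidden by an event too rare to observe.

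Combining the two theorems gives our main result.

**Corollary 4.6.** Let $\epsilon,\delta\le1/2500$ and $m=0$, and allow any finite number of clips. Up to polynomial factors as in Theorem 4.4, the worst-case number of episodes needed for excess cost $\epsilon$ with probability $1-\delta$ is
$$\exp\big(\Theta(T/k)\big)\ \text{ without time stamps},\qquad \exp\big(\Theta(\sqrt{T/k})\big)\ \text{ with time stamps}.$$
For $A\ge3$ and ambiguity at most $\alpha$, the same holds with $T/k$ replaced by $\min\{T/k,\alpha T\}$, up to a factor $\log(3AT)$ in this quantity.

*Proof.* Theorem 4.4 gives the upper bounds. A learner with the stated guarantee has expected excess cost at most $\epsilon+\delta<1/1100$. Apply Theorem 4.5(a) with $\eta=1/4$, or Theorem 4.5(c), taking $d=O(T)$. ∎

The problems in (a) have the noisy expert assumed in [3], and they allow any number of labeled demonstrations for initialization. Their total cost is at most one, so the recoverability constant $u$ of [3] is at most two. A polynomial bound like Theorem 4.10 of [3], with log-cardinality as the complexity measure, is therefore impossible for learners that see independent transitions.

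## 5 Discussion

A learnable policy and a learnable inverse model are enough for concurrent training to converge, but its cost depends on how the demonstrations are read. When the other parameters are polynomial in $T$, a polynomial worst-case guarantee exists exactly when $k=\Omega(T/\log T)$. With time stamps, the condition is $k=\Omega(T/\log^2T)$. Single transitions suffice when the ambiguity is $O(1/T)$. The analysis suggests keeping long clips and their time stamps, and discarding the rest of a clip after its first doubtful transition.

These results are statistical and concern the worst case. Algorithm 1 searches over both classes, and we have not optimized its polynomial factors or tested it empirically. The hard problems have states that almost never repeat, so their forward dynamics cannot be learned. The sharp constants in the exponents and the logarithmic gap at low ambiguity remain open.

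## 6 Appendix

### 6.1 Proof of Theorem 4.4

Without time stamps, take $x=11\Lambda$. In both cases, set
$$L=2+\lambda x,\qquad K=e^{(L+1)/\lambda},\qquad \rho=\frac{\epsilon^2\lambda^2e^{-2\beta B/L}}{100B},\qquad R=\lceil T/\rho\rceil,$$
$$\zeta=\frac{\rho}{8T},\quad \Gamma=\log\frac A\zeta,\quad \kappa=\frac{\rho\zeta}{8AT},\quad \gamma=\frac{\rho}{16RT\Gamma},\quad y=\log\frac{8BR|\Pi||\mathcal M|}{\delta},$$
$$n_1=\Big\lceil\frac{32T^4\Gamma^2y}{\rho^2}\Big\rceil,\qquad n_2=\Big\lceil\frac{y}{\gamma^3}\Big\rceil,\qquad N_1=\Big\lceil\frac{48KATy}{\gamma\kappa^2\rho}\Big\rceil .$$
By (2), $2\beta B/L\le2e\Lambda/x$, which is at most $1/2$ without time stamps. Also, $K\le(3AT)^3e^x$. So $n=R(n_1+n_2)$ and $N=RN_1$ satisfy the stated bounds.

We use four concentration events in each round. Given the past, each fails with probability at most $\delta/(4R)$. We work on their intersection.

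**The robot rarely sees doubtful transitions.** Let $\nu$ be the law of the transition recorded in Step 2. Given that transition, the recorded action has law $M^*$. Write $\mathcal L(M)$ for the log-likelihood.

Since $\mathbb Ee^{\mathcal L(M)-\mathcal L(M^*)}\le1$, we have $M^*\in V$ except with probability $|\mathcal M|e^{-y}$. Next, put
$$h(M)=1-\mathbb E_{z\sim\nu}\sum_a\sqrt{M(a\mid z)M^*(a\mid z)}.$$
Markov's inequality, applied to $e^{(\mathcal L(M)-\mathcal L(M^*))/2}$, gives $\Pr(M\in V)\le e^{y/2-N_1h(M)}$. Except with probability $|\mathcal M|e^{-y}$, every $M\in V$ therefore has $h(M)\le3y/(2N_1)$.

The standard inequality $\mathbb E_\nu\|M-M^*\|_1^2\le8h(M)$ now gives $\mathbb E_\nu\|M-M_0\|_1^2\le48y/N_1$ for all $M\in V$. Step 3 adds at most $1/\gamma$ sets to $Y$, because each covers more than $\gamma n_2$ new sample points. Hence
$$\nu(Y)\le\frac{48y}{\gamma\kappa^2N_1}\le\frac{\rho}{KAT}.\tag{6}$$

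**Certified labels are accurate.** Since $M^*\in V$, the set $E_{M^*}\setminus Y$ has empirical mass at most $\gamma$ when Step 3 ends. Given $M_0$, there are at most $|\mathcal M|^{1/\gamma}$ possible sets $Y$. By Hoeffding's inequality, a uniform expert transition lies in $E_{M^*}\setminus Y$ with probability at most $2\gamma$. The failure probability is at most $|\mathcal M|^{1/\gamma}e^{-2n_2\gamma^2}\le e^{-y}$.

Summing over rounds, an expert episode contains in expectation at most $2\gamma RT$ certified transitions with $\|\hat M-M^*\|_1>\kappa$.

**The policy fits the retained transitions.** Let $F_b(\pi)$ be the expected sum of $\log\langle\bar\pi,\hat M\rangle$ over the retained transitions of block $b$. Define $F_b^*(\pi)$ in the same way with $M^*$. Each logarithm lies in $[-\Gamma,0]$, and $\log$ is $(A/\zeta)$-Lipschitz on $[\zeta/A,1]$. Therefore
$$\sum_b\max_\pi|F_b(\pi)-F_b^*(\pi)|\le AT\kappa/\zeta+2\gamma RT\Gamma=\rho/4 .$$

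Let $\pi_b$ be the policy chosen for block $b$. With time stamps, apply Hoeffding's inequality to the score of a clip times the indicator that it comes from block $b$. This variable lies in $[-k\Gamma,0]$ and has mean $F_b(\pi)/B$. Except with probability $2B|\Pi|e^{-y}$, every $b$ satisfies
$$F_b(\pi^*)-F_b(\pi_b)\le2T\Gamma\sqrt{y/(2n_1)}\le\rho/(4T).$$
Without time stamps, the same argument gives this bound for the sum over all $B$ blocks.

Finally, $\log\langle\pi^*,M^*\rangle\le\log\langle\bar\pi^*,M^*\rangle+2\zeta$. Using (1), we obtain
$$G_b\le\rho/4+2(\rho/4)+2\zeta T=\rho.\tag{7}$$
This holds for every $b$ with time stamps, and for $b=B$ without them.

**The certified set grows.** Let $\Phi\in[0,T]$ be the expected number of uncertified transitions in an expert episode. Fix a round and a value of $b$ satisfying (7). By (3), the event
$$\mathcal E=\Big\{\tau\le bk,\ \sum_{t<\tau}\ell_t\le\log K\Big\}$$
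has probability at least $q_b-\Psi_b/L$.

On $\mathcal E$, the prefix $s_0,\dots,s_{\tau-1}$ is at most $K$ times as likely under the expert as under $\mu$. The next transition is at most $A$ times as likely under the expert as under a uniform action. Summing over the values of $\tau$ and using (6),
$$P^*(\mathcal E,\ z_\tau\in Y)\le KAT\,\nu(Y)\le\rho .$$
On the rest of $\mathcal E$, Step 4 certifies $z_\tau$. Thus $\Phi$ decreases by at least $q_b-\Psi_b/L-\rho$.

In some round, $\Phi$ decreases by at most $T/R\le\rho$. In that round $q_b\le2\rho+\Psi_b/L$. Since $L\ge2$, this gives
$$q_b\le5\rho+\frac{2\beta}{L}\sum_{j<b}q_j .\tag{8}$$
With time stamps, (8) holds for every $b$, and induction gives $q_B\le5\rho(1+2\beta/L)^{B-1}$. Without time stamps, use (8) for $b=B$, together with $q_j\le q_B$ and $2\beta B/L\le1/2$, to get $q_B\le10\rho$. In both cases,
$$q_B\le10\rho e^{2\beta B/L}=\frac{\epsilon^2\lambda^2}{10B}.$$

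The set $Z$ only grows, so this bound also holds in the last round. There, $\Psi_B\le\rho+Bq_B\le0.11\epsilon^2\lambda^2$. By (4), the total variation distance is at most $0.1\epsilon+\sqrt{0.22}\,\epsilon<\epsilon$. ∎

### 6.2 Proof of Theorem 4.5

Auxiliary notation in this proof is independent of Section 6.1. We treat (a) and (b) together, and then modify the construction for (c). The *executed bit* is the action after any flip, whether by the expert or by the actuator.

Let $L$ be the smallest multiple of four that is at least $8\log N$. Then $L\le14\log N$. Set
$$g=\lceil\log_2\min\{n,N\}\rceil,\quad r=\lceil4/\eta\rceil,\quad D=\Big\lfloor\frac d{2L}\Big\rfloor,\quad w=\frac1{32\max\{m,DL\}}.$$
We have $D\ge1$ and $DL\ge d/4$. Write $[L]=\{1,\dots,L\}$.

**Cues and secrets.** The problem has $D$ copies. Copy $v$ has secrets $\theta_v,\xi_v\in\{0,1\}^L$. Every state displays a *cue*, which is either blank or a triple $(v,j,i)\in[D]\times[g+1]\times[L]$. We call $j$ the *level*. The *correct bit* of a cue is $\theta_{v,i}$ if $j\le g$, is $\xi_{v,i}$ if $j=g+1$, and is $0$ if the cue is blank. The expert intends the correct bit, so it executes that bit with probability $1-\eta$.

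Every state also displays the *outcome* of the preceding step. A cue is shown either *openly* or *masked*, and the mode is not displayed. After an open cue, the outcome is the executed bit. After a masked cue, the outcome is the symbol "?" if the executed bit was correct, and is the executed bit otherwise. Blank cues are open. The initial outcome is an independent Bernoulli$(\eta)$ bit.

**Schedule.** Group the blocks into *slots* of three. A nonblank cue can appear only at the first state of the second block of a slot. A *phase* consists of $r$ *repetitions* of $L$ consecutive slots. The cue $(v,j,i)$ can appear only in the $i$th slot of a repetition.

With time stamps, all cues of level $j$ appear in phase $j$. Without time stamps, open nonblank cues appear in phase 1 and masked cues appear in phase 2. These schedules need $3rL(g+1)$ and $6rL$ blocks, respectively. They fit by (5) if $c$ is small enough. Any remaining blocks are blank.

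Each episode has a hidden type. Copy $v$ has the following types, and all cues not mentioned are blank.

- The **seed**, with probability $w_0$, shows $(v,1,1),\dots,(v,1,L)$ masked in every repetition.
- **Lock** $j\in[g]$, with probability $w_j$, shows $(v,j,1),\dots,(v,j,L)$ openly in one uniformly chosen repetition. It *passes* if at least $3L/4$ of these executed bits are correct. If it passes, it then shows $(v,j+1,1),\dots,(v,j+1,L)$ masked in every repetition.
- **Test** $i\in[L]$, with probability $w_{g+1}=w$, shows $(v,g+1,i)$ openly in one uniformly chosen repetition.

The remaining probability goes to an all-blank type. An episode costs one if it is a test and the correct bit is not executed at its cue. Otherwise it costs zero.

The expert passes a lock with a probability $p$ that does not depend on the secrets. We have $p\ge1/2$, since $1-\eta\ge3/4$ and the integer $3L/4$ is a median of $\mathrm{Bin}(L,3/4)$. Under the expert, the episodes that mask level $j$ of a given copy have mass $\bar w_j$, where $\bar w_1=w_0$ and $\bar w_{j+1}=pw_j$. Starting from $w_{g+1}=w$, define the remaining weights by
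$$\frac{w_j}{r}(1-2\eta)=\bar w_j\,\eta\qquad(1\le j\le g+1).\tag{9}$$
Then $w_j\ge4\bar w_j\ge2w_{j-1}$. It follows that
$$w_0\le2^{-g}w,\qquad \sum_{j=0}^gw_j\le w.\tag{10}$$
The total mass assigned is at most $D(L+1)w\le1$.

**The MDP and the classes.** Each episode also draws a serial number uniformly from $[S]$, where $S$ is chosen below. A *node* records the type, the chosen repetition, the initial outcome, the serial number, and the executed bits so far. A bijection assigns a *tag* to every node. A state is a triple (cue, outcome, tag).

The tag determines the node, so this is an MDP. The next state is a deterministic and injective function of the executed bit, and the cost is a function of the final state.

The expert depends only on the cue and the secrets. The executed bit of a transition is its outcome, unless the outcome is "?", in which case it is the correct bit of the preceding cue. The inverse model assigns this bit probability $1$ in (a) and $1-\eta$ in (b). Neither the expert nor the inverse model depends on the tags. Ranging over the secrets therefore gives classes of size at most $2^{2DL}\le2^d$ that satisfy Assumption 4.1.

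Draw the secrets and the bijection uniformly and independently. It suffices to bound the average excess cost from below.

**Tags carry no information.** Include one evaluation episode of the returned policy in the experiment. The serial numbers of all episodes, including those behind the clips, are distinct except with probability $(n+m+N+1)^2/S$. When they are distinct, every observed node is new, and its tag is uniform among the unused tags, independently of everything else observed.

A learner can simulate such tags by itself. Up to an error that tends to zero as $S$ grows, we may therefore assume that states display only cues and outcomes.

**Clips carry no information.** Under the expert, consider the cue $(v,j,i)$ in a given repetition. Its open and masked occurrences together give the following masses:

| Outcome | Mass |
|---|---|
| correct bit | $(w_j/r)(1-\eta)$ |
| other bit | $(w_j/r)\eta+\bar w_j\eta$ |
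| ? | $\bar w_j(1-\eta)$ |

The first two masses are equal by (9). With time stamps, the law of the pair (cue, outcome) in each slot is therefore independent of the secrets. Without time stamps, the same is true of its average over slots.

All other cues in a slot are blank. All other outcomes in it are independent Bernoulli$(\eta)$ bits, independent of this pair. Every slot has the same form, and each clip lies in one slot or in the blank remainder. Hence the law of a clip does not depend on the secrets.

If $N\le n$, we use this problem as it stands. If $n<N$, we turn every seed into the all-blank type. In the latter case, restoring the seed of copy $v$ changes the law of a clip by at most $w_0$ in total variation, and makes that law independent of $(\theta_v,\xi_v)$.

**A test bit usually stays hidden.** Fix $(v,i)$. Define a reference experiment by making three changes.

1. A labeled demonstration whose type is the seed, a lock, or test $i$ of copy $v$ is replaced by an all-blank one.
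2. If $N\le n$, seeds of copy $v$ in the learner's episodes become all-blank. If $n<N$, the clips are drawn with the seed of copy $v$ restored.
3. Locks of copy $v$ never pass in the learner's episodes.

In the reference experiment, the learner's observations, together with the types and executed bits of its episodes, are independent of $(\theta_v,\xi_{v,i})$. Couple the two experiments until one of the changes first takes effect.

By (10), the first change takes effect with probability at most $2mw$. The second does so with probability at most $\min\{n,N\}w_0\le w$. For the third, each learner episode is a lock of copy $v$ with probability at most $w$. In the reference experiment, its executed bits are independent of the uniform string $\theta_v$. By Hoeffding's inequality, they match in at least $3L/4$ places with probability at most $e^{-L/8}\le1/N$. A union bound over the $N$ episodes gives $w$. The two experiments thus differ with probability at most $(2m+2)w\le1/8$.

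Now condition on the evaluation episode being test $i$ of copy $v$. Its displayed dynamics do not involve the secrets. In the reference experiment, it therefore costs one with probability at least $1/2$. In the real experiment, it does so with probability at least $3/8$. The expert's cost on this type is at most $1/4$.

Summing over the $DL$ tests, the average excess cost is at least
$$\frac{DLw}{8}=\frac{\min\{1,DL/m\}}{256}\ge\frac{\min\{1,d/m\}}{1024}.$$
Taking $S$ large enough proves (a) and (b).

**Low ambiguity.** For (c), start from (a) with $\eta=1/8$, and put $q=\lceil2/\alpha\rceil$. Add a third action, *wait*, with its own outcome symbol. This symbol is also the initial outcome. At a blank cue, the expert always waits. At any other cue, it waits with probability $1-1/q$ and otherwise plays a noisy bit as before.

A nonblank cue now remains until a bit is played or $4q$ steps have passed. A timeout counts as an incorrect bit. A slot has $2+\lceil4q/k\rceil$ blocks, which is at most $15\max\{k,1/\alpha\}$ steps. The schedule again fits by (5) if $c$ is small enough.

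Transitions still determine actions, so the ambiguity is at most $1-(1-1/q)^2\le\alpha$. The expert is correct at a cue with probability at least $(1-e^{-4})\cdot7/8>3/4$. Hence $p\ge1/2$, and its cost on a test is at most $1/4$.

The display in a slot is now determined by the cue, the waiting time, and the outcome. The waiting time has the same law for open and masked cues, so (9) balances the two bits separately for each waiting time. Timeouts cannot increase the learner's chance of matching a secret. The rest of the proof applies unchanged. ∎
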